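# Geometrically converging best bounds in the modified iterative method of undiscounted dynamic programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For Markovian decision models with finitely many states and actions, the iterative method of Hordijk and Tijms bounds the maximal average return by means of varying discount factors. The method tolerates periodicity, but its known rates of convergence are only polynomial. We construct one sequence of discount factors in $[0,1]$ for which the best bounds found so far converge geometrically, at a model-dependent rate, in every model whose maximal average return is independent of the initial state. A vector version holds in every finite model. Any prescribed slower than geometric rate can be attained under the original conditions of Hordijk and Tijms. We also prove that such rates cannot hold in all models along the full sequence of iterates, and that the $k$th differences of the underlying weights must change sign exponentially often in $k$.

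## 1. Introduction.

We consider a Markovian decision model with states $1,\dots,S$. In state $i$ an action $a$ is selected from a finite set $A(i)$. It earns the reward $r(i,a)$ and moves the system to state $j$ with probability $p_{ij}(a)$. A stationary policy $f$ has a reward vector $r(f)$ and a transition matrix $P(f)$ with Cesàro limit $P^*(f)$. Its average return is $\phi(f)=P^*(f)r(f)$, with components $\phi(i,f)$. The maximal average return is $g(i)=\max_f\phi(i,f)$, and $f$ is optimal if $\phi(f)=g$. We write $\|\cdot\|$ for the maximum norm.

Hordijk and Tijms [6] studied the iteration

$$y_n(i)=\max_{a\in A(i)}\Big\{r(i,a)+\alpha_n\sum_jp_{ij}(a)y_{n-1}(j)\Big\},\qquad n\ge1.\tag{1}$$

Let $\Gamma_n$ be the set of stationary policies attaining the maxima in (1). Put $d_n=y_n-\alpha_ny_{n-1}$, and let $L_n$ and $U_n$ be the smallest and largest components of $d_n$. They proved that $L_n\le\phi(i,f)\le g(i)\le U_n$ for $f\in\Gamma_n$, whatever the numbers $\alpha_n$. They also proved that both bounds tend to $g$, even for periodic chains, if $g$ is constant and

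(i) $0<\alpha_n<1$ for $n\ge2$; (ii) $\alpha_n\to1$; (iii) $\alpha_2\cdots\alpha_n\to0$; (iv) $\sum_{j=2}^n\alpha_n\cdots\alpha_j|\alpha_j-\alpha_{j-1}|\to0$.

They conjectured that (1) is in general faster than the standard method, in which $\alpha_n\equiv1$.

For a fixed model, later work pointed the other way. Schweitzer and Federgruen [10] showed that the standard method converges geometrically whenever it converges, while the rates obtained for $\alpha_n=1-n^{-b}$ are polynomial (Federgruen and Schweitzer [3]). The vectors $\alpha_{n+1}y_n$ form a Halpern iteration [4] anchored at the origin. In this setting Lee and Ryu [7] proved $\|d_n-g\|=O(1/n)$ for $\alpha_{n+1}=n/(n+2)$, and showed that this order is optimal if the number of states may grow with $n$; see also Zurek and Chen [11]. Geometric convergence in periodic models has been obtained by leaving the form (1), through Schweitzer's data transformation [9] or by repeatedly moving the anchor (Zurek and Chen [12]).

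We ask whether (1) itself must pay for its tolerance of periodicity with a polynomial rate. The bounds are valid at every iteration, so the best ones found so far may be kept. We therefore measure the error by

$$\mathcal E_n=\min_{1\le m\le n}\|d_m-g\|.$$

If $g$ is constant, then $\min_{m\le n}(U_m-L_m)\le2\mathcal E_n$.

In sections 2 and 3 we construct one sequence $\{\alpha_n\}$ in $[0,1]$ for which $\mathcal E_n$ decreases geometrically in every finite model. We also show that any prescribed slower than geometric rate is compatible with (i)–(iv). The constants depend on the model, and we claim no computational advantage over [9]. In section 4 we show that the minimum over $m$ cannot be omitted. We also show that binomial weights, which give a geometric rate for every uncontrolled chain, give at best a polynomial rate in a suitable decision model.

Accelerating linear ergodic averages by smooth weights is a known idea; see Das and Yorke [1]. Our weights are a discrete relative of the function of Fabius [2], whose derivatives consist of humps with signs following the Thue–Morse sequence. The main work is to show that, for these weights, the acceleration survives the maximization in (1).

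## 2. Choice of the sequence $\{\alpha_n\}$.

Sequences are indexed by the integers and vanish far enough to the left. Let $B$ be the backward shift, $(Bx)_n=x_{n-1}$, and let $\nabla=1-B$. A power series $\omega(z)=\sum\omega_tz^t$, possibly with finitely many negative powers, acts by $(\omega(B)x)_n=\sum\omega_tx_{n-t}$.

A *weight sequence* has $W_n=0$ for $n\le0$ and $W_n>0$ for $n\ge1$. It defines the factors $\alpha_n=W_{n-1}/W_n$. Since $\alpha_1=0$, the vector $y_0$ plays no role. Put $Y_n=W_ny_n$ for $n\ge1$ and $Y_n=0$ for $n\le0$. Then, for all integers $n$,

$$Y_n(i)=\max_{a\in A(i)}\Big\{W_nr(i,a)+\sum_jp_{ij}(a)Y_{n-1}(j)\Big\}.\tag{2}$$

For $n\ge1$ the maximizers in (1) and (2) coincide, and $d_n=\nabla Y_n/W_n$.

Let $u_m(z)=(1+z+\dots+z^{m-1})/m$. For integers $k,M\ge2$, define $W$ by

$$\sum_n\nabla W_n\,z^n=z\Big(\frac{1+z}2\Big)^{M-1}u_{k!}(z)\prod_{j=0}^{k-1}u_{2^jM}(z).\tag{3}$$

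Put $T=2^kM+k!$. Then $W$ is nondecreasing and $W_n=1$ for $n\ge T$. We call the corresponding factors $\alpha_1,\dots,\alpha_{T+M}$ the *$(k,M)$-sweep*. Let $V$ be defined like $W$, but without the factor $u_{k!}$, so that $W=u_{k!}(B)V$.

**LEMMA 1.** *Let $0<\eta\le1$ and $\varepsilon=4\exp(-\eta^2M/18)$.*

*(a) For $0\le m\le k$, the sequence $x=\nabla^mV$ satisfies*
$$|x_n-x_{n-1}|\le\eta\min(|x_n|,|x_{n-1}|)+\varepsilon\qquad\text{for all }n.$$

*(b) $\sum_{t\le n}|\nabla^2W_t|\le\eta W_n+\varepsilon$ for all $n$.*

**PROOF.** Let $\beta_n=2^{1-M}\binom{M-1}n$. If $|n-M/2|\le\eta M/6$, then
$$\frac{|\beta_n-\beta_{n-1}|}{\min(\beta_n,\beta_{n-1})}=\frac{|M-2n|}{\min(n,M-n)}\le\eta.$$
The sum of $\beta_n+\beta_{n-1}=2^{1-M}\binom Mn$ over all other $n$ is at most $\varepsilon$, by Hoeffding's inequality [5]. Hence there are $\varepsilon_n\ge0$ with
$$|\beta_n-\beta_{n-1}|\le\eta\min(\beta_n,\beta_{n-1})+\varepsilon_n,\qquad\sum_n\varepsilon_n\le\varepsilon.\tag{4}$$
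Since $\nabla W$ is the convolution of $\beta$ with a probability distribution, (b) follows.

By (4), part (a) follows if we can write $x_n=\sum_tc_t\beta_{n-t}$ with $|c_t|\le1$ and without cancellation, that is, with $|x_n|=\sum_t|c_t|\beta_{n-t}$. For $m=0$ this holds with $c$ a distribution function. For $m\ge1$, put $j_0=k-m+1$ and take
$$\sum_tc_tz^t=z\prod_{j<j_0}u_{2^jM}(z)\ \prod_{j=j_0}^{k-1}\frac{1-z^{2^jM}}{2^jM}.$$
The second product is a polynomial in $z^{2^{j_0}M}$. The first has nonnegative coefficients, and its degree remains below $2^{j_0}M$ after multiplication by $(1+z)^{M-1}$. So different terms of the second product contribute to disjoint sets of indices of $x$, and there is no cancellation. Clearly $|c_t|\le1$. ∎

From here through Theorem 1, we fix a model and an integer $k\ge2S$, and use the weights (3). The letter $C$ denotes positive constants depending only on the model and $k$.

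The eigenvalues of modulus one of $P(f)$ are semisimple and are roots of unity of order at most $S$. Hence there is a real polynomial
$$\chi(z)=(1-z)u_{k!}(z)\psi(z),$$
where $\psi$ has no zeros in $|z|\le1$, such that $\chi(z)(I-zP(f))^{-1}$ is a polynomial matrix for every $f$. Fix an integer $\ell\ge S$ exceeding the degrees of these matrices. Fix $\rho\in(0,1)$ such that $\psi$ has no zeros in $|z|\le1/\rho$. Let
$$Z^f_n=\sum_{t\ge0}W_{n-t}P(f)^tr(f),$$
which is the solution of (2) when only the policy $f$ is available.

**LEMMA 2.** *(a) $\|\nabla Z^f_n-\phi(f)\|\le C\rho^{n-T}$ for all $f$ and all $n\ge T$.*

*(b) There is an $\eta_0\in(0,1]$, independent of $M$, with the following property. Let $0<\eta\le\eta_0$, let $\varepsilon$ be as in Lemma 1, and let $\Delta_n=Z^f_n(j)-Z^{f'}_n(j)$ for stationary policies $f,f'$ and a state $j$. Then, for all $n$ and $|s|\le\ell$,*
$$|\Delta_{n+s}-\Delta_n|\le C|(\chi(B)\Delta)_n|+C\varepsilon,$$
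$$|\Delta_{n+s}+\Delta_{n-s}-2\Delta_n|\le C\eta|(\chi(B)\Delta)_n|+C\varepsilon.$$

**PROOF.** (a) The function $u_{k!}(z)(I-zP(f))^{-1}r(f)-\phi(f)/(1-z)$ has no poles in $|z|\le1/\rho$. So the $t$th Taylor coefficient of $u_{k!}(z)(I-zP(f))^{-1}r(f)$ is $\phi(f)+O(\rho^t)$. The sequence $\nabla Z^f$ is the convolution of these coefficients with $\nabla V$, a probability distribution on $\{1,\dots,T\}$.

(b) We have $\Delta=F(B)W$, where $F(z)$ is the $j$th component of
$$(I-zP(f))^{-1}r(f)-(I-zP(f'))^{-1}r(f').$$
We may assume $F\not\equiv0$. By Cramer's rule, $F(z)\det(I-zP(f))\det(I-zP(f'))$ is a polynomial of degree less than $2S$. Also, $F$ has at most a simple pole at $1$. Thus
$$(1-z)u_{k!}(z)F(z)=(1-z)^m\omega(z),\qquad0\le m\le2S\le k,$$
where $\omega(1)\ne0$ and $\omega$ has no poles in $|z|\le1/\rho$. With $x=\nabla^mV$ this gives $\nabla\Delta=\omega(B)x$.

Each of the quantities $(\chi(B)\Delta)_n$, $\Delta_{n+s}-\Delta_n$ and $\Delta_{n+s}+\Delta_{n-s}-2\Delta_n$ therefore has the form $\sum_{t\ge-\ell}c_tx_{n-t}$ with $|c_t|\le C\rho^t$. The respective series $c(z)=\sum c_tz^t$ are
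$$u_{k!}\psi\omega,\qquad\frac{z^{-s}-1}{1-z}\,\omega,\qquad\frac{z^{-s}+z^s-2}{1-z}\,\omega.$$
Lemma 1(a) gives, by induction on $t\ge0$,
$$|x_{n\pm t}-x_n|\le t(1+\eta)^t(\eta|x_n|+\varepsilon).$$
If $(1+\eta_0)\rho<1$, it follows in all three cases that
$$\Big|\sum_tc_tx_{n-t}-c(1)x_n\Big|\le C(\eta|x_n|+\varepsilon).$$
In the first case $c(1)\ne0$. For small enough $\eta_0$ we obtain $|x_n|\le C|(\chi(B)\Delta)_n|+C\varepsilon$. Insert this in the other two cases, noting that $c(1)=0$ in the third. The constants can be chosen uniformly, since there are finitely many triples $(f,f',j)$. ∎

## 3. Geometric convergence of the best bounds.

Put $e_n=\nabla Y_n-g$, so that $e_n=d_n-g$ for $n\ge T$.

**LEMMA 3.** *We have $\|\sum_{n=n'}^{n''}e_n\|\le C$ for $T\le n'\le n''$. Moreover, there is an $n_0$, independent of $M$, such that for $n\ge T+n_0$ we have $P(f)g=g$ for all $f\in\Gamma_n$, and $\|e_{n+1}\|\le\|e_n\|$.*

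**PROOF.** There is a vector $v$ such that $P(f)g\le g$ and $r(f)+P(f)v\le g+v$ for all $f$, with equality in both for some policy $f^*$ (Puterman [8], section 9.1). Put $H_n=\sum_{t\le n}W_t$ and $\hat Y_n=H_ng+W_nv$. Then
$$W_nr(f)+P(f)\hat Y_{n-1}\le\hat Y_n-(\nabla W_n)P(f)v,$$
with equality for $f^*$. By (2),
$$\|Y_n-\hat Y_n\|\le\|Y_{n-1}-\hat Y_{n-1}\|+(\nabla W_n)\|v\|.$$
Hence $\|Y_n-H_ng\|\le2\|v\|$, which proves the first assertion.

For $f\in\Gamma_n$ the same estimate gives $H_{n-1}\|g-P(f)g\|\le C$. Since $H_{n-1}\ge n-T$ and there are finitely many policies, $P(f)g=g$ once $n-T$ is large enough. For such $n$, and for $f\in\Gamma_n$ and $f'\in\Gamma_{n+1}$, equation (2) yields $P(f)e_n\le e_{n+1}\le P(f')e_n$. ∎

The next lemma is the main step. It bounds a first difference of $Y$ by the signed second differences
$$Q_n=\sum_{s=1}^{\ell}(Y_{n+s}+Y_{n-s}-2Y_n).$$
The proof considers the loss incurred when the maximizing policies are used a few steps too early or too late. Changes of policy will turn out to account for only a small fraction of this loss.

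**LEMMA 4.** *There are positive constants $C_1,C_2$ and $q_1<1$, independent of $M$, with the following property. If $M\ge2\ell$ and $T+M/2\le N\le T+M$, then for each state $i$ there is a stationary policy $h$ with*
$$|\nabla Y_N(i)-\phi(i,h)|\le C_1Q_N(i)+C_2q_1^M.\tag{5}$$

**PROOF.** Let $0<\eta\le\eta_0$; its value is fixed in Step 3. For every integer $n$ define
$$G_n(j,a)=Y_n(j)-W_nr(j,a)-\sum_{j'}p_{jj'}(a)Y_{n-1}(j')\ \ge0,$$
and choose $f_n$ with $G_n(j,f_n(j))=0$ for all $j$. Let $X_N=i,X_{N-1},X_{N-2},\dots$ be the Markov chain that moves from $X_n$ to $X_{n-1}$ according to $P(f_n)$. For $|s|\le\ell$ put
$$K_s=E\sum_{n\le N}G_{n+s}(X_n,f_n(X_n)),\qquad K=\sum_{|s|\le\ell}K_s.$$
Then $K_s\ge0$ and $K_0=0$. All sums over $n\le N$ in this proof involve only the indices $n>-\ell$, of which there are $N+\ell\le CM$.

Define the vectors $\kappa_n$ and $\lambda_n$ by
$$\kappa_n(j)=\sum_{|s|\le\ell}G_{n+s}(j,f_n(j)),\qquad\lambda_n=\sum_{t=0}^{S-1}P(f_n)\cdots P(f_{n-t+1})\kappa_{n-t},$$
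where the product is $I$ for $t=0$. By the Markov property,
$$E\sum_{n\le N}\lambda_n(X_n)\le SK.\tag{6}$$

*Step 1: local stationary policies.* For each $n$ and $j$ we construct a stationary policy $h=h_{n,j}$. Let $D_0=\{j\}$. Given $D_t$, let $h=f_{n-t}$ on $D_t$. Let $D_{t+1}$ consist of the states outside $D_0\cup\dots\cup D_t$ that can be reached from $D_t$ in one step under $h$. The set $D=D_0\cup\dots\cup D_{S-1}$ is closed under $h$. Outside $D$ define $h$ arbitrarily.

Let $p_*$ be the least positive transition probability of the model. For $j'\in D_t$, the $(j,j')$ entry of $P(f_n)\cdots P(f_{n-t+1})$ is at least $p_*^S$. Hence $\kappa_{n-t}(j')\le C\lambda_n(j)$. Since $t<S\le\ell$, we get
$$G_m(j',h(j'))\le C\lambda_n(j)\qquad\text{for }j'\in D,\quad n-\ell\le m\le n.$$
Write $G_m(h)$ for the vector with components $G_m(j',h(j'))$, $1\le j'\le S$. For all $m$,
$$Y_m-Z^h_m=G_m(h)+P(h)(Y_{m-1}-Z^h_{m-1}).\tag{7}$$
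Thus $\chi(B)(Y-Z^h)=\chi(B)(I-BP(h))^{-1}G(h)$. The matrix on the right is a polynomial in $B$ of degree less than $\ell$, and its rows indexed by $D$ vanish outside the columns indexed by $D$. Therefore
$$\big|\big(\chi(B)(Y-Z^h)\big)_m(j')\big|\le C\lambda_n(j)\qquad\text{for }j'\in D,\quad m\in\{n-1,n\}.\tag{8}$$

*Step 2: the effect of changing policy.* Put $h_n=h_{n,X_n}$ and
$$\Delta^n_m=Z^{h_n}_m(X_{n-1})-Z^{h_{n-1}}_m(X_{n-1}),\qquad J_s=E\sum_{n\le N}\Delta^n_{n-1+s}.$$
With probability one, $X_{n-1}$ belongs to the sets $D$ of both $h_n$ and $h_{n-1}$. Applying (8) to both policies with $m=n-1$ gives
$$|(\chi(B)\Delta^n)_{n-1}|\le C\lambda_n(X_n)+C\lambda_{n-1}(X_{n-1}).$$
Lemma 2(b) and (6) now give, for $|s|\le\ell$,
$$|J_s-J_0|\le CK+CM\varepsilon,\qquad|J_s+J_{-s}-2J_0|\le C\eta K+CM\varepsilon.\tag{9}$$

Fix $s$ and put $\xi_n=Y_{n+s}(X_n)-Z^{h_n}_{n+s}(X_n)$. Since $h_n(X_n)=f_n(X_n)$, equation (7) implies
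$$E\xi_n=E\,G_{n+s}(X_n,f_n(X_n))+E\xi_{n-1}-E\Delta^n_{n-1+s}.$$
Summing over $n\le N$ and writing $h=h_{N,i}$, we obtain
$$Y_{N+s}(i)-Z^h_{N+s}(i)=K_s-J_s.\tag{10}$$

*Step 3: the bound on $K$.* Add (10) over $s=\pm1,\dots,\pm\ell$ and subtract $2\ell$ times the case $s=0$. By Lemma 2(a) and (9),
$$K\le Q_N(i)+C\eta K+CM\varepsilon+C\rho^{M/2}.$$
The constant does not depend on $\eta$, so we may fix $\eta$ with $C\eta\le1/2$. Then $M\varepsilon+\rho^{M/2}\le Cq_1^M$ for some $q_1<1$, and
$$K\le2Q_N(i)+Cq_1^M.$$
Finally, subtract the case $s=-1$ of (10) from the case $s=0$. Lemma 2(a) and (9) give $|\nabla Y_N(i)-\phi(i,h)|\le CK+Cq_1^M$, and (5) follows. ∎

**THEOREM 1.** *For every finite model and every $k\ge2S$ there are constants $C$ and $q<1$ such that, for all sufficiently large $M$, the factors defined by (3) give*
$$\|d_n-g\|\le Cq^M\qquad\text{for all }n\ge(2^k+1)M+k!.$$
*For these $n$ every policy in $\Gamma_n$ is optimal.*

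**PROOF.** Put $\sigma_n=\|e_n\|$, $n_1=T+\lceil M/2\rceil$ and $n_2=T+\lceil3M/4\rceil$. For large $M$, Lemma 3 shows that $\sigma_n$ is nonincreasing and at most $C$ for $n\ge n_1-\ell$. We have
$$Q_n=\sum_{s=1}^\ell\sum_{t=1}^s(e_{n+t}-e_{n+1-t}).$$
Sums of consecutive $Q_n$ therefore telescope, and
$$\Big\|\sum_{n=n'}^{n''}Q_n\Big\|\le C\sigma_{n'-\ell}\qquad\text{for }n_1\le n'\le n''.\tag{11}$$

Since $\phi(i,h)\le g(i)$, inequality (5) gives $e_n(i)^+\le C_1Q_n(i)+C_2q_1^M$ for $n_1\le n\le n_2$. Using $|x|=2x^+-x$, (11) and Lemma 3, we find $\sum_{n=n_1}^{n_2}|e_n(i)|\le C$. Hence $\sigma_{n_2}\le C/M$.

Let $n_2+\ell\le N\le T+M$. By (5) and (11), the policy of Lemma 4 now satisfies $|g(i)-\phi(i,h)|\le C/M$. There are finitely many policies, so $\phi(i,h)=g(i)$ when $M$ is large. Thus
$$|e_N(i)|\le C_1Q_N(i)+C_2q_1^M.$$
Sum this over $i$ and over $N=n+\ell,\dots,n+\ell+m-1$. By (11),
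$$m\,\sigma_{n+\ell+m}\le C\sigma_n+Cmq_1^M\qquad\text{if }n\ge n_2,\quad n+\ell+m\le T+M.$$
Fix $m\ge2C$. Then $\sigma_{n+\ell+m}\le\sigma_n/2+Cq_1^M$, and iteration yields
$$\sigma_{T+M}\le C\,2^{-M/(4\ell+4m)}+Cq_1^M.$$
The first assertion follows by the monotonicity of $\sigma_n$.

For $n\ge T+M$ and $f\in\Gamma_n$ we have $r(f)+P(f)Y_{n-1}=Y_{n-1}+g+e_n$ and $P(f)g=g$. Hence $\phi(f)=g+P^*(f)e_n$. For large $M$ this forces $\phi(f)=g$. ∎

We now remove the dependence of the discount factors on $S$ and on the number of iterations.

**THEOREM 2.** *(a) There is a sequence $\{\alpha_n\}$ in $[0,1]$ such that, for every finite model, $\mathcal E_n\le Cq^n$ for all $n$, with $C$ and $q<1$ depending on the model.*

*(b) For every sequence of positive numbers $\theta_n\to0$ there is a sequence $\{\alpha_n\}$ satisfying (i)–(iv) such that $\mathcal E_n=O(\exp(-\theta_nn))$ for every finite model.*

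*If $g$ is constant, the same estimates hold for $\min_{m\le n}(U_m-L_m)$.*

**PROOF.** (a) In round $j=1,2,\dots$, perform in succession the $(k,2^{j-2k})$-sweeps for all $k\ge2$ with $k!\le2^{j-2k}$. Each sweep begins with the factor $0$ and is therefore unaffected by its predecessors. Its length is at most $(2^k+2)M\le2^{j+1-k}$. Thus round $j$ has length at most $2^j$ and is finished by iteration $2^{j+1}$.

Take $k=2S$. For all large $n$, a $(k,M)$-sweep with
$$4^{-k-1}n\le M\le n\tag{12}$$
has been completed by iteration $n$. Theorem 1 gives the result.

(b) We may assume that $\theta_n$ is nonincreasing and that $n^{-1/2}\le\theta_n\le1$. Number the sweeps of (a) by $\nu=1,2,\dots$. Let $M_\nu$ be the parameter $M$ of sweep $\nu$, and let $W^\nu$ be its weight sequence, delayed so as to start with that sweep. Each value of $M$ occurs finitely often, so $M_\nu\to\infty$. Hence both
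$$\eta_\nu=\theta_{M_\nu}^{1/4}\qquad\text{and}\qquad\varepsilon_\nu=4\exp(-\eta_\nu^2M_\nu/18)$$
tend to zero. Put $\Lambda_0=1$ and $\Lambda_\nu=4\varepsilon_\nu^{-1/2}\Lambda_{\nu-1}$, so that $\Lambda_\nu\ge2\Lambda_{\nu-1}$. We use the weights
$$\tilde W_n=1-2^{-n}+\sum_{\nu\ge1}\Lambda_\nu W^\nu_n,\qquad n\ge1.$$
They increase strictly to infinity, which gives (i) and (iii).

If $n$ lies in sweep $\mu\ge2$, then $\tilde W_n\ge\Lambda_{\mu-1}$, and Lemma 1(b) gives
$$\sum_{t\le n}|\nabla^2\tilde W_t|\le1+\sum_{\nu\le\mu}\big(\eta_\nu\Lambda_\nu W^\nu_n+4\varepsilon_\nu^{1/2}\Lambda_{\nu-1}\big)=o(\tilde W_n).$$
In particular $1-\alpha_n=\nabla\tilde W_n/\tilde W_n\to0$, which is (ii). The sum in (iv) equals
$$\tilde W_n^{-1}\sum_{j=2}^n\big|(1-\alpha_j)\nabla\tilde W_j-\nabla^2\tilde W_j\big|,$$
and so it also tends to zero.

Let sweep $\nu$ be the one in (12), ending at iteration $m\le n$. For $t\le m$,
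$$|\tilde W_t/\Lambda_\nu-W^\nu_t|\le2\Lambda_{\nu-1}/\Lambda_\nu\le\varepsilon_\nu^{1/2}.$$
The solution of (2) is positively homogeneous in the weights. Changing each weight by at most $\delta$ changes $Y_t$ by at most $t\delta\max|r(i,a)|$. Comparison with Theorem 1 therefore gives
$$\|d_m-g\|\le Cq^{M_\nu}+Cn\varepsilon_\nu^{1/2}.$$
By (12), $\varepsilon_\nu^{1/2}\le2\exp(-c\,\theta_n^{1/2}n)$ for some $c>0$. Since $\theta_n^{1/2}n\ge n^{3/4}$ and $\theta_n\to0$, both terms are $O(\exp(-\theta_nn))$. ∎

## 4. Limitations on the choice of $\{\alpha_n\}$.

The first result shows why Theorem 2 concerns the best bounds found so far.

**THEOREM 3.** *For every sequence $\{\alpha_n\}$ in $[0,1]$ there is an irreducible model with one action per state for which, with $y_0=0$, we have $\sum_n(U_n-L_n)=\infty$.*

**PROOF.** Take a deterministic cycle of length $p\ge2$, with reward $1$ in one state and $0$ in the others. Let $P$ and $r$ be its transition matrix and reward vector. Then $d_1=r$ and $d_n=(1-\alpha_n)r+\alpha_nPd_{n-1}$ for $n\ge2$. Hence
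$$1-\alpha_n\le(U_n-L_n)+(U_{n-1}-L_{n-1}),$$
which settles the case $\sum(1-\alpha_n)=\infty$.

Otherwise let $m$ be the last index with $\alpha_m=0$, or $m=1$ if there is none. Then $d_m=r$, and $U_n\ge c=\prod_{j>m}\alpha_j>0$ for $n\ge m$. Since $L_n\le g=1/p$, it suffices to take $p>1/c$. ∎

The second result shows that many sign changes in the higher differences of the weights are unavoidable. Zero terms are ignored in counting sign changes. Every choice of $\alpha_1=0$ and positive $\alpha_2,\dots,\alpha_N$ comes from a weight sequence with $W_n=1$ for $n\ge N$.

**THEOREM 4.** *For each $k\ge2$ there are a finite deterministic model with $g=0$ and a constant $c>0$ with the following property. If $W$ is a weight sequence with $W_n=1$ for $n\ge N$, and $\nabla^kW$ has fewer than $2^{k-2}$ sign changes, then*
$$U_N-L_N\ge cN^{-k}.$$

**PROOF.** Let $p=k2^k$. For each polynomial
$$\pi(z)=\sum_{t<p}\pi_tz^t=(1-z)^j(1+z^s),\qquad1\le j\le k,\quad0\le s\le k,$$
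take a central state with two actions, each starting a deterministic loop of length $p$. The successive rewards are $\pi_0,\dots,\pi_{p-1}$ on one loop and their negatives on the other. The model is the disjoint union of these components. Since $\pi(1)=0$, we have $g=0$. At the central state of $\pi$, equation (2) gives
$$Y_n=|(\pi(B)W)_n|+Y_{n-p}.$$

Put $\delta=U_N-L_N$. As $L_N\le0\le U_N$, we have $\|\nabla Y_N\|\le\delta$. The weights are constant from $N$ on, so $\|\nabla Y_n\|\le\delta$ for all $n\ge N$. Hence the sums of $|(\pi(B)W)_n|$ over the residue classes modulo $p$ differ from each other by at most $p\delta$.

For $1\le j\le k$ let $x^j=\nabla^jW$. These sequences have finite support, and taking differences of such a sequence does not reduce its number of sign changes. So each has fewer than $2^{k-2}$ sign changes. For $1\le s\le k$ put
$$\mu_n=|x^j_n|+|x^j_{n-s}|-|x^j_n+x^j_{n-s}|.$$
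This equals $2\min(|x^j_n|,|x^j_{n-s}|)$ if the two terms have opposite signs, and is zero otherwise. The polynomials $2(1-z)^j$ and $(1-z)^j(1+z^s)$ show that the sums of $\mu_n$ over the residue classes differ by at most $2p\delta$. Fewer than $s2^{k-2}<p$ of the $\mu_n$ are nonzero, so one class has sum zero. Thus $\mu_n\le2p\delta$ for all $n$, and we have shown:

(∗) Two terms of $x^j$ with opposite signs and absolute values exceeding $p\delta$ are more than $k$ places apart.

Call an index $t$ *$j$-quiet* if $|x^j_n|\le2^jp\delta$ for $t-(k-j)\le n\le t$. For $j<k$, a $j$-quiet index is also $(j+1)$-quiet. By (∗), there is a $j$-quiet index strictly between any term of $x^j$ above $p\delta$ and any term below $-p\delta$.

Put $R=N+k$, and suppose that $2^{k+1}p\delta\le(2R)^{-k}$. Define the Thue–Morse signs by $\tau_0=1$, $\tau_{2m}=\tau_m$ and $\tau_{2m+1}=-\tau_m$. We claim that for $1\le j\le k$ there are $j$-quiet indices
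$$0=t_0<t_1<\dots<t_{2^{j-1}}=R$$
such that each interval $(t_m,t_{m+1}]$ contains an $n$ with $\tau_mx^j_n\ge(2R)^{-j}$.

For $j=1$ this holds because $x^1$ is supported on $\{1,\dots,N\}$ and has sum one. Suppose it holds for some $j<k$. The sequence $\tau_mx^j$ rises by at least $\frac12(2R)^{-j}$ from $t_m$ to $n$, and falls by at least that amount from $n$ to $t_{m+1}$. So there are indices $t_m<n'\le n<n''\le t_{m+1}$ with
$$\tau_mx^{j+1}_{n'}\ge(2R)^{-j-1},\qquad-\tau_mx^{j+1}_{n''}\ge(2R)^{-j-1}.$$
Inserting a $(j+1)$-quiet index between $n'$ and $n''$, for each $m$, proves the claim for $j+1$.

For $j=k$ the claim gives at least $2^{k-2}$ sign changes of $x^k$, a contradiction. Hence $\delta>2^{-k-1}p^{-1}(2N+2k)^{-k}$. ∎

**REMARK.** Keep only the binomial factor in (3), so that $\sum\nabla W_nz^n=z((1+z)/2)^{M-1}$. For a model with one action per state, $d_M=((I+P)/2)^{M-1}r$, which tends to $g$ geometrically. However, $\nabla^4W$ has at most three sign changes, since multiplication by $1+z$ does not increase their number. By Theorem 4 with $k=4$, one fixed decision model has $U_N-L_N\ge cN^{-4}$ for all $M$ and all $N\ge M$. Thus the need for more than binomial smoothing comes from the choice of actions.
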